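# Data Selection at the Fat-Shattering Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanneke, Moran, Shlimovich and Yehudayoff asked how well a fixed learning rule can do on a few well-chosen examples. For real-valued losses, their answers concern exact minimizers of convex objectives with few parameters. We treat every rule that depends continuously on the weights of its examples. The loss may be non-convex, the rule need not minimize it, and the number of parameters is unrestricted.

We prove that $O(\mathrm{fat}_{c\varepsilon}\cdot\log\log(1/\varepsilon))$ weighted examples can always be chosen so that the excess loss on the population is at most the excess training loss plus $\varepsilon$. Here $\mathrm{fat}$ is the fat-shattering dimension. Selection thus removes the factor $1/\varepsilon^2$ that random sampling pays.

For regression with the absolute loss, the bound is tight for every convex class, up to the doubly logarithmic factor and constants in size and scale. This gives a taxonomy of selection rates. In particular, a class whose dimension grows like $\gamma^{-p}$ has rate $\Theta(n^{-1/p})$, for every $p>0$.

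**Keywords:** Data Selection, Fat-Shattering Dimension, Coresets, Fixed Points.

## 1. Introduction

Learning a real-valued class to accuracy $\varepsilon$ from random examples takes, in the worst case, about $\mathrm{fat}_\varepsilon/\varepsilon^2$ of them. The first factor measures the richness of the class. The second pays for sampling noise.

Hanneke, Moran, Shlimovich and Yehudayoff (2025) asked what happens when the learning rule is fixed and its examples are chosen. For binary classification they found a trichotomy of rates. For real-valued losses they showed that $d+1$ weighted examples recover the minimizer of a strictly convex objective in $\mathbb R^d$, and that $2d$ suffice for least squares. Rules used in practice fall outside these results in three ways. Their losses are not convex, they stop before reaching a minimizer, and they may have more parameters than examples.

> **Main Question.** Which property of a learning problem determines how many selected examples a fixed rule needs, when neither convexity nor a parameter count is available?

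For continuous rules the answer is the fat-shattering dimension, without the factor $1/\varepsilon^2$.

We work in the weighted model of Hanneke et al. The population is a dataset $D=(z_1,\dots,z_N)$, and each example has a loss $\ell_z:\mathcal W\to[0,1]$ on an arbitrary set $\mathcal W$ of hypotheses. Let $\Delta$ be the set of probability vectors in $\mathbb R^N$, and write
$$L_q(w)=\sum_i q_i\,\ell_{z_i}(w),\qquad L_D(w)=\frac1N\sum_i\ell_{z_i}(w).$$
A learning rule $A$ maps each $q\in\Delta$ to a hypothesis $A(q)$. Selecting $n$ examples means choosing $q$ with $|\mathrm{supp}\,q|\le n$.

**Definition.** The rule $A$ is *weight-continuous* if its loss vector $\lambda(q)=\big(\ell_{z_i}(A(q))\big)_{i\le N}$ is a continuous function of $q\in\Delta$.

No modulus of continuity is required. The following rules qualify.

- Any fixed number of gradient steps on $L_q$, from a fixed initialization, when the losses are continuously differentiable. This includes deep networks with smooth activations.
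- Minimization of continuous losses, with a continuous regularizer, over a compact set, when the minimizer is always unique.
- The bagged version of an arbitrary regression rule, under a loss that is continuous in the prediction. Its prediction is an average over all samples of a fixed size drawn from $q$, so it is a polynomial in $q$.

This notion differs from the continuity in the feature vectors that Hanneke et al. use in their lower bounds.

### 1.1 Warmup: Training on the Hard Examples

A familiar heuristic trains a model, selects examples on which it does badly, and trains again on those. At a fixed point of this loop the model cannot have overfitted, since its own training examples are among the hard ones. A fixed point exists if both halves of the loop are continuous.

**Definition.** A *selector of order $n$* on a set $K\subseteq\mathbb R^N$ is a continuous map $s:K\to\Delta$ with $|\mathrm{supp}\,s(h)|\le n$ for all $h\in K$. It *selects* $i$ at $h$ if $s(h)_i>0$.

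Fix a comparator $w^\star\in\mathcal W$, and let $e(q)=\lambda(q)-(\ell_{z_i}(w^\star))_{i\le N}$ be the vector of excess losses. Write $\bar h$ for the average of the coordinates of a vector $h$.

**Lemma 1.** *Let $A$ be weight-continuous. Suppose $e(\Delta)$ has a selector of order $n$ that selects at each $h$ only indices with $h_i>\bar h-\varepsilon$. Then some $q$ with $|\mathrm{supp}\,q|\le n$ satisfies*
$$L_D(A(q))-L_D(w^\star)\;\le\;L_q(A(q))-L_q(w^\star)+\varepsilon. \tag{1}$$

*Proof.* By Brouwer's theorem, the map $q\mapsto s(e(q))$ has a fixed point $q$. Put $h=e(q)$. Then $\sum_i q_ih_i>\bar h-\varepsilon$, which gives (1). ∎

If the losses depend continuously on $d$ parameters that vary continuously with $q$, Lebesgue's covering theorem lets one run this argument in parameter space with $n=d+1$. That is the classical reasoning behind topological Helly theorems (see Ivanov, 2014, Lemma 2.1), and we claim no novelty for it. It says nothing once $d\ge N$.

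Our task is to build selectors from statistical information alone. Choosing one hard example is easy, but the choice jumps at ties. A continuous selector must spread its weight over the tied examples, and a set of small fat-shattering dimension can have ties among all $N$ coordinates.

### Organization

Section 2 states the main theorem, and Section 3 derives the taxonomy for regression. Section 4 lists open questions and Section 5 reviews related work. Proof sketches accompany the statements. Complete proofs are in Section 6.

## 2. General Learning Rules

A set $K\subseteq\mathbb R^N$ *$\gamma$-shatters* $\sigma\subseteq[N]$ if there is $r\in\mathbb R^\sigma$ with the following property: for every $\xi\in\{\pm1\}^\sigma$, some $h\in K$ has $\xi_i(h_i-r_i)\ge\gamma$ for all $i\in\sigma$. The largest size of such a $\sigma$ is $\mathrm{fat}_\gamma(K)$. The same definition applies to a class of functions on any domain.

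> **Theorem 2 (Continuous Learning Rules).** There is a universal constant $c>0$ such that the following holds. Let $A$ be weight-continuous, and let $v(\gamma)=\max\{1,\mathrm{fat}_\gamma(\lambda(\Delta))\}$. For $\varepsilon\in(0,1)$ put $J=\lfloor\log_2\log_2(48/\varepsilon)\rfloor$ and
> $$n_v(\varepsilon)=250\cdot\min\Big\{\sum_{j=0}^{J}v\big(c\,\varepsilon\,2^{2^j}\big),\ \ v(c\,\varepsilon^2)\Big\}.$$
> Then for every $w^\star\in\mathcal W$, some $q$ with $|\mathrm{supp}\,q|\le n_v(\varepsilon)$ satisfies (1).

The budget is always at most $250(J+1)\,v(c\varepsilon)$. The factor $J+1$ disappears in the usual regimes. If $v(\gamma)=O(\gamma^{-p})$, the first expression is $O(\varepsilon^{-p})$. If $v(\gamma)=O(\log^p(1/\gamma))$, the second is $O(\log^p(1/\varepsilon))$. If $v$ is bounded, the budget does not depend on $\varepsilon$, and by compactness (1) holds with $\varepsilon=0$.

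The theorem assumes nothing about how well $A$ optimizes. That enters through the right side of (1). If $A$ minimizes every $L_q$ to within $\tau$, the selected examples give population regret at most $\tau+\varepsilon$. One can also take $w^\star$ to be the model trained on all of $D$. If $A$ always fits its training set at least as well as that model does, then the selection matches full-data training to within $\varepsilon$.

Theorem 2 follows from Lemma 1 and the next statement, which is our main technical result. It does not mention the learning rule, so one selector serves all rules with outputs in a given class.

**Proposition 3 (Selectors).** *Let $K\subseteq[-1,1]^N$, $v(\gamma)=\max\{1,\mathrm{fat}_\gamma(K)\}$ and $\varepsilon\in(0,1)$. Then $K$ has a selector of order $n_v(\varepsilon)$ that selects at each $h$ only indices with $h_i>\bar h-\varepsilon$.*

**Proof Sketch.** We draw a random list of tests of the form "does coordinate $i$ exceed $t$?". The selector scans the list, puts weight on each test that $h$ passes, and stops at the first test passed with a clear margin. Its order is therefore governed by the number of near-ties before the first clear pass.

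The thresholds are drawn with density proportional to a high power of $t$. For a fixed $h$, this makes a near-tie less likely than a clear pass by a factor $\delta^{\Omega(1)}$, where $\delta$ is the resolution. At that resolution there are only $\delta^{-O(v)}$ distinguishable vectors. A union bound then allows $O(v)$ near-ties, because the two factors of $\log(1/\delta)$ cancel.

This needs the hard examples to have density polynomial in $\delta$. When they are rarer, they can only account for the average $\bar h$ by being large, and we can work at a coarser scale. A doubly exponential sequence of scales covers all cases.

Continuity cannot be dropped. Without it the factor $1/\varepsilon^2$ returns, even for exact empirical risk minimizers (ERMs).

**Example 4 (Necessity of Continuity).** Let $N=2^k\ge2$ and $\alpha=1/(8\sqrt N)$. One hypothesis has loss $1/2$ on every example. The others are the non-constant rows $u\in\{\pm1\}^N$ of the Walsh–Hadamard matrix and their negatives, with $\ell_{z_i}(u)=\frac12+\alpha+\frac{u_i}4$. There are $2N-1$ hypotheses, so the fat-shattering dimension is at most $k=O(\log(1/\alpha))$ at every scale.

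Suppose $|\mathrm{supp}\,q|\le N/2$. By Parseval's identity, the sum of $\langle q,u\rangle^2$ over the non-constant rows is $N\|q\|_2^2-1\ge1$. So some hypothesis $u$ has $\langle q,u\rangle\le-1/\sqrt N$, and hence $L_q(u)\le\frac12-\alpha$. Every ERM therefore outputs a signed row and has population regret $\alpha$. Any smaller regret requires more than $N/2=1/(128\alpha^2)$ examples.

**Remark 5 (Small Jumps).** Suppose each $q$ has a neighborhood on which $\lambda$ stays within $c\varepsilon$ of $\lambda(q)$ in every coordinate. A partition of unity gives a continuous map within $c\varepsilon$ of $\lambda$. Its image has dimension at most $v(\gamma)$ at scale $\gamma+c\varepsilon$. So the first bound of Theorem 2 holds for such rules too, with other constants.

## 3. Regression

Let $\mathcal H\subseteq[0,1]^X$. Examples are pairs $(x,y)\in X\times[0,1]$, with loss $|h(x)-y|$. For a rule $A$ on $D$ with outputs in $\mathcal H$, its *optimization error* is
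$$\tau(A)=\sup_{q\in\Delta}\Big[L_q(A(q))-\inf_{h\in\mathcal H}L_q(h)\Big].$$
Define the *selection rate* $\mathtt R_{\mathcal H}(n)$ as the infimum of all $\varepsilon>0$ with the following property: for every dataset $D$ and every such weight-continuous rule $A$, some $q$ with $|\mathrm{supp}\,q|\le n$ satisfies
$$L_D(A(q))\le\inf_{h\in\mathcal H}L_D(h)+\tau(A)+\varepsilon .$$
Write $v_{\mathcal H}(\gamma)=\max\{1,\mathrm{fat}_\gamma(\mathcal H)\}$.

> **Theorem 6 (Regression).** For every convex class $\mathcal H$,
> $$\mathtt R_{\mathcal H}(n)\ge\varepsilon\ \text{ if }\ n\le\tfrac12\,\mathrm{fat}_\varepsilon(\mathcal H),\qquad\quad \mathtt R_{\mathcal H}(n)\le\varepsilon\ \text{ if }\ n\ge10\,n_{v_{\mathcal H}}(\varepsilon).$$
> Consequently, $\mathcal H$ falls into exactly one of three cases.
>
> 1. **Trivial rate.** $\mathrm{fat}_\gamma(\mathcal H)=\infty$ for some $\gamma>0$. Then $\mathtt R_{\mathcal H}(n)\ge\gamma$ for all $n$.
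> 2. **Vanishing rate.** $\mathrm{fat}_\gamma(\mathcal H)$ is always finite, but unbounded as $\gamma\to0$. Then $\mathtt R_{\mathcal H}(n)$ is positive and tends to $0$. Moreover, for every $p>0$,
> $$\mathrm{fat}_\gamma(\mathcal H)=\Theta(\gamma^{-p})\ \Longrightarrow\ \mathtt R_{\mathcal H}(n)=\Theta(n^{-1/p}),$$
> $$\mathrm{fat}_\gamma(\mathcal H)=\Theta(\log^p(1/\gamma))\ \Longrightarrow\ \mathtt R_{\mathcal H}(n)=e^{-\Theta(n^{1/p})}.$$
> 3. **Zero rate.** $v_{\mathcal H}(\gamma)\le d<\infty$ for all $\gamma$. Then $\mathtt R_{\mathcal H}(n)=0$ for $n\ge2500\,d$.

With random examples, no learner beats the rate $n^{-1/2}$ on a class containing two distinct functions. Selection has no such barrier. Monotone functions from $[0,1]$ to $[0,1]$, taken nondecreasing, have selection rate $\Theta(1/n)$. A Hölder ball of smoothness $s$ on $[0,1]^k$ has selection rate $\Theta(n^{-s/k})$, however large $s/k$ is.

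**Proof Sketch.** The upper bound follows from Theorem 2 and does not use convexity. For the lower bound, a convex class realizes an entire cube of values on each shattered set. A ridge-regularized ERM on this cube fits the selected points and stays at the wrong face on all the others.

## 4. Future Research

**The Remaining Factor.** For general growth of $v$, our bounds differ by a factor $\log\log(1/\varepsilon)$. We do not know whether $O(v(c\varepsilon))$ examples always suffice.

**Finding the Selection.** The selector is an explicit random construction, but Brouwer's theorem gives only the existence of the fixed point. The weights may also need high precision. For which rules can they be found with polynomially many training runs?

**Non-Convex Classes.** Theorem 2 applies to every class, whereas our lower bound uses convexity. A non-convex class may shatter a set only through hypotheses that no continuous rule can move between. Is there a topological version of shattering that is tight for every class?

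## 5. Related Work

The closest work is Hanneke et al. (2025), whose model and question we use. Zhang (2026) and Liu and Wang (2026) sharpen their least-squares bounds for budgets between $d$ and $2d$. Borsos, Mutný and Krause (2020) pose selection for a fixed learner as a bilevel program. Inane et al. (2026) study what a selector can infer from samples. They also bound the effect of selection on Langevin training by a gradient discrepancy accumulated along the trajectory. Theorem 2 does not follow the trajectory, and the number of training steps does not appear in it.

For uniform convergence in terms of fat-shattering, see Alon et al. (1997), Colomboni, Esposito and Paudice (2023), and Alon, Hanneke, Moran and Waknine (2026). Coresets that approximate the loss of every hypothesis cannot give our rates. For the absolute loss of linear functions in $\mathbb R^d$, such a coreset can be forced to approximate a ball by a zonotope. This takes $\Omega_d(\varepsilon^{-2(d-1)/(d+2)})$ summands (Bourgain, Lindenstrauss and Milman, 1989), although the dimension is $O(d)$ at every scale.

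Sample compression schemes also retain few examples, but their reconstruction map is designed for the purpose. Recent results include proper schemes for VC classes (Chernikov, 2026) and agnostic schemes for the squared loss of size near-linear in the fat-shattering dimension (Zhang, Yang and Wang, 2026). In data selection the reconstruction map is given.

Our proof borrows three ideas. Bounding a topological dimension by metric entropy through random thresholds goes back to Lindenstrauss and Weiss (2000). Making near-ties geometrically rare is a theme of randomized low-diameter decompositions (Linial and Saks, 1993; Miller, Peng and Xu, 2013). Lemma 7 is a form of the entropy estimate of Rudelson and Vershynin (2006), and we include their argument for completeness.

## 6. Proofs

We use three elementary facts.

- Translating a set preserves $\mathrm{fat}_\gamma$, and clipping its coordinates to $[0,1]$ does not increase it.
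- Restricting a set to a sequence of coordinates does not increase $\mathrm{fat}_\gamma$, even if the sequence has repetitions. Indeed, two copies of one coordinate cannot be shattered together.
- *Selectors can be glued.* Let finitely many relatively open sets $U_a$ cover $K$, and let $s_a$ be a selector of order $n_a$ on $U_a$. Take a continuous partition of unity $(\varphi_a)$ subordinate to this cover. Then $\sum_a\varphi_as_a$ is a selector on $K$ of order $\max_h\sum_{a:h\in U_a}n_a$. At each $h$ it selects only indices that some $s_a$ selects at $h$.

### 6.1 An Entropy Bound

**Lemma 7 (after Rudelson and Vershynin).** *Let $G\subseteq[0,1]^m$ satisfy $\mathrm{fat}_\delta(G)\le v$, where $1\le v\le m$ and $0<\delta\le1/2$. Put $T=\lceil\log_2\log_2(8m/v)\rceil$. Then $G$ can be partitioned into at most $(em/(v\delta))^{3v}$ parts of $\ell_\infty$-diameter at most $10T\delta$.*

*Proof.* Round each $g\in G$ to the integer vector $\lfloor g/(2\delta)\rfloor$, and let $G'$ be the set of rounded vectors. Their coordinates take at most $1/\delta$ values. Hence the number of pairs $(\sigma,r)$, where $|\sigma|\le v$ and $r$ assigns one of these values to each index in $\sigma$, is at most
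$$Q=(em/(v\delta))^v.$$

Say that $B\subseteq G'$ *straddles* a pair $(\sigma,r)$, with $r\in\mathbb Z^\sigma$, if for every $\xi\in\{\pm1\}^\sigma$ some $a\in B$ has $\xi_i(a_i-r_i)\ge1$ on $\sigma$. In that case $G$ $\delta$-shatters $\sigma$, with levels $2\delta r_i+\delta$. So the number $\Sigma(B)$ of straddled pairs is at most $Q$. Every nonempty $B$ straddles the empty pair.

For an index $i$ and an integer $t$, let $B_+=\{a\in B:a_i>t\}$ and $B_-=\{a\in B:a_i<t\}$. Then
$$\Sigma(B)\ge\Sigma(B_+)+\Sigma(B_-). \tag{2}$$
Indeed, $B$ straddles every pair that either subset straddles. A pair straddled by both cannot involve $i$. Adding $i$ to it, with level $t$, gives a further pair that is straddled by $B$ and by neither subset.

Call two vectors *far* if they differ by more than $2T$ in at least $v$ coordinates. We claim that every nonempty, pairwise far $B\subseteq G'$ has $\Sigma(B)\ge\sqrt{|B|}$. The proof is by induction, and the case $|B|=1$ is clear.

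For $|B|\ge2$, draw $Y,Y'$ independently and uniformly from $B$. They are distinct with probability at least $1/2$, so some index $i$ has $\Pr[|Y_i-Y_i'|>2T]\ge v/(2m)$. Let $\mu$ be an integer median of $Y_i$. Then $\Pr[|Y_i-\mu|>T]\ge v/(4m)$, and by symmetry we may assume $\Pr[Y_i>\mu+T]\ge v/(8m)$.

Put $p_k=\Pr[Y_i>\mu+k]$. We have $p_0\le1/2$ and $p_T\ge2^{-2^T}$, so $p_{k+1}\ge p_k^2$ for some $k<T$. Split $B$ at $t=\mu+k+1$. The subsets $B_+$ and $B_-$ are nonempty, with relative sizes $p_{k+1}$ and $1-p_k$. By (2) and induction,
$$\Sigma(B)\ge\big(\sqrt{p_{k+1}}+\sqrt{1-p_k}\big)\sqrt{|B|}\ge\big(p_k+1-p_k\big)\sqrt{|B|}.$$
This proves the claim.

Now take a maximal pairwise far $B\subseteq G'$, so that $|B|\le Q^2$. Every $a\in G'$ is within $2T$ of some $b\in B$ outside a set of fewer than $v$ coordinates. Classify each $g\in G$ by $b$, by this exceptional set, and by the rounded values of $g$ on that set. There are at most $Q^3$ classes, each of diameter at most $2\delta(4T+1)\le10T\delta$. ∎

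### 6.2 Selectors at a Single Scale

**Lemma 8.** *There is a universal $\delta_0\in(0,1/12]$ such that the following holds for all $0<\delta\le\delta_0$ and all integers $v\ge1$. Let $G\subseteq[0,1]^N$ satisfy $\mathrm{fat}_\delta(G)\le v$, and suppose each $g\in G$ equals $1$ on at least $\delta^5N$ coordinates. Then $G$ has a selector of order $125v$ that selects at each $g$ only indices with $g_i>0$.*

*Proof.* Put $\rho=\delta^5$, $\eta=\sqrt\delta$ and $m=v\lceil\delta^{-6}\rceil$. Throughout, $\delta_0$ is sufficiently small, independently of $v$ and $N$. Lemma 7, in which now $T=O(\log\log(1/\delta))$, gives the following.

$(\ast)$ *For every sequence of $m$ or $2m$ indices, $G$ splits into at most $\delta^{-24v}$ parts, each of diameter at most $\eta$ on those indices.*

**Step 1: A small pool of candidates.** We find a sequence $I$ of $m$ indices such that every $g\in G$ exceeds $1/2$ on at least $\rho m/8$ entries of $I$.

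Let $I$ and $I'$ be independent sequences of $m$ independent uniform indices. Let $E$ be the event that some $g$ violates the requirement on $I$. Let $E'$ be the event that some $g$ violates it on $I$ and also equals $1$ on at least $\rho m/2$ entries of $I'$. Since $\rho m\ge v/\delta$, the Chernoff bound gives
$$\Pr[E']\ge(1-e^{-\rho m/8})\Pr[E]\ge\tfrac12\Pr[E].$$

To bound $\Pr[E']$, first draw $m$ pairs of indices. Then toss a fair coin for each pair to decide which member goes to $I$. Condition on the pairs and apply $(\ast)$ to these $2m$ positions. For a part $P$, let $B_P$ be the set of positions at which some member of $P$ equals $1$. Since $\eta<1/2$, every member of $P$ exceeds $1/2$ throughout $B_P$.

If $E'$ occurs, then for some $P$ we have $|B_P|\ge\rho m/2$, while fewer than $|B_P|/4$ positions of $B_P$ go to $I$. The number that go to $I$ is a sum of independent $\{0,1\}$-valued variables with mean $|B_P|/2$. For a given $P$, the probability is therefore at most $e^{-|B_P|/16}\le e^{-\rho m/32}$. Hence
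$$\Pr[E]\le2\,\delta^{-24v}e^{-v/(32\delta)}<1.$$

Fix a sequence $I$ for which $E$ fails, and write $\|g\|=\big(\frac1m\sum_{i\in I}|g_i|^{20}\big)^{1/20}$. Every $g\in G$ satisfies
$$\|g\|\ge\tfrac12(\delta^5/8)^{1/20}\ge\tfrac14\delta^{1/4}. \tag{3}$$

**Step 2: A list with few near-ties.** Apply $(\ast)$ to $I$ and choose a representative $f\in G$ from each part. Draw independent *tests* $(i_k,t_k)$ for $k=1,2,\dots$. Here $i_k$ is a uniform entry of $I$, and $t_k\in[0,1]$ is independent of $i_k$, with $\Pr[t_k<u]=u^{20}$.

Call test $k$ *possible* for $f$ if $t_k<f_{i_k}+2\eta$, and *certain* for $f$ if $t_k<f_{i_k}-2\eta$. Put $x=\|f\|$, which exceeds $2\eta$ by (3). Minkowski's inequality gives
$$\Pr[\text{possible}]\le\|f+2\eta\|^{20}\le(x+2\eta)^{20},$$
$$\Pr[\text{certain}]=\|(f-2\eta)_+\|^{20}\ge(x-2\eta)^{20}.$$
Using (3) again,
$$\Pr[\text{certain}\mid\text{possible}]\ge\Big(1-\frac{4\eta}{x}\Big)^{20}\ge1-320\,\delta^{1/4}\ge1-\delta^{1/5}.$$

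The tests that are possible for $f$ form an infinite i.i.d. sequence. The probability that none of its first $125v$ members is certain is thus at most $\delta^{25v}$. There are at most $\delta^{-24v}$ representatives, so by a union bound we can fix a finite list of tests with the following property.

$(\ast\ast)$ *For every representative $f$, one of the first $125v$ tests that are possible for $f$ is certain for $f$.*

**Step 3: The selector.** For each test in the list, define the continuous function
$$a_k(g)=(g_{i_k}-t_k)_+\prod_{l<k}(t_l+\eta-g_{i_l})_+ .$$
Let $g\in G$ have representative $f$, so that $|g_i-f_i|\le\eta$ for all $i\in I$. If test $l$ is certain for $f$, then $g_{i_l}>t_l+\eta$. This has two consequences.

First, by $(\ast\ast)$ some test has $g_{i_k}>t_k$. The first such test has $a_k(g)>0$.

Second, if $a_k(g)>0$, then test $k$ is possible for $f$ and no earlier test is certain for $f$. By $(\ast\ast)$ this happens for at most $125v$ values of $k$.

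Therefore
$$s(g)_i=\frac{\sum_{k:\,i_k=i}a_k(g)}{\sum_k a_k(g)}$$
is a well-defined selector of order $125v$. If it selects $i$ at $g$, then $g_i>t_k\ge0$ for some $k$. ∎

### 6.3 Proof of Proposition 3 and Theorem 2

Set $c=\delta_0/16$.

**Step 1: Fixing the average.** For $k\in\mathbb Z$ let
$$K_k=\{h\in K:|\bar h-k\varepsilon/4|<\varepsilon/4\}.$$
These sets are relatively open, finitely many are nonempty, and each $h\in K$ lies in one or two of them. By gluing, it suffices to build a suitable selector of order $n_v(\varepsilon)/2$ on each $K_k$.

Fix $k$. For $h\in K_k$, let $f$ be obtained by subtracting $(k-3)\varepsilon/4$ from every coordinate of $h$. Let $F$ be the set of these vectors. Then
$$\bar f>\varepsilon/2\qquad\text{and}\qquad f_i<h_i-\bar h+\varepsilon\le3 .$$
In particular, $f_i>0$ implies $h_i>\bar h-\varepsilon$. So we need a selector on $F$ that selects only positive coordinates. We give one construction for each term in the definition of $n_v(\varepsilon)$.

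Both use the same truncation. For $\theta>0$, let $f^\theta$ be $f/\theta$ with its coordinates clipped to $[0,1]$. The map $f\mapsto f^\theta$ is continuous and preserves the set of positive coordinates. Moreover,
$$\mathrm{fat}_\delta\big(\{f^\theta:f\in F\}\big)\le v(\delta\theta). \tag{4}$$

**Step 2: One scale.** Since $\bar f>\varepsilon/2$ and $f_i\le3$, at least $\varepsilon N/12$ coordinates of $f$ are at least $\varepsilon/4$. Take $\theta=\varepsilon/4$ and $\delta=\delta_0\varepsilon$, so that $\delta^5\le\varepsilon/12$. By (4) and Lemma 8, $F$ has a suitable selector of order
$$125\,v(\delta_0\varepsilon^2/4)\le125\,v(c\varepsilon^2).$$

**Step 3: Many scales.** For $j\ge0$ put $R_j=2^{2^j}$ and $\theta_j=\varepsilon R_j^2/16$. Thus $\theta_0=\varepsilon/4$ and $\theta_{j+1}=\varepsilon R_j^4/16$. Let
$$U_j=\{f\in F:\ f_i>\theta_j\text{ for at least }R_j^{-5}N\text{ indices }i\}.$$
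Each $U_j$ is relatively open. It is empty when $\theta_j\ge3$, and in particular when $j>J$.

These sets cover $F$. Indeed, every coordinate satisfies $f_i\le\theta_0+\sum_j\theta_{j+1}\mathbf 1[f_i>\theta_j]$. If $f$ belonged to no $U_j$, averaging over $i$ would give
$$\bar f\le\frac\varepsilon4+\frac{\varepsilon}{16}\sum_{j\ge0}\frac1{R_j}<\frac\varepsilon2,$$
a contradiction.

On $U_j$ take $\theta=\theta_j$ and $\delta=\delta_0/R_j$. Then $\delta^5\le R_j^{-5}$ and $\delta\theta=c\varepsilon R_j$. By (4) and Lemma 8, $U_j$ has a suitable selector of order $125\,v(c\varepsilon R_j)$. Gluing gives one on $F$ of order $125\sum_{j=0}^Jv(c\varepsilon R_j)$. This proves Proposition 3.

Finally, $e(\Delta)$ is a translate of $\lambda(\Delta)$ and lies in $[-1,1]^N$. Applying Proposition 3 to it, and then Lemma 1, proves Theorem 2. ∎

### 6.4 Regression: Proof of Theorem 6

**Upper Bound.** Fix a dataset and a scale $\gamma$ with $v=v_{\mathcal H}(\gamma)<\infty$. We show that the loss vectors of $\mathcal H$ have $\mathrm{fat}_\gamma$ at most $10v$.

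Suppose they $\gamma$-shatter $k\ge v$ examples $(x_i,y_i)$ with levels $r_i$. Losses are nonnegative, so $r_i\ge\gamma$. Choose one hypothesis $h$ for each of the $2^k$ patterns, and put
$$P_h=\{i:h(x_i)\ge y_i+r_i+\gamma\},\qquad M_h=\{i:h(x_i)\le y_i-r_i-\gamma\}.$$
For $i\notin P_h$ we have $h(x_i)\le y_i+r_i-\gamma$. So any set shattered by the family $\{P_h\}$ gives a set of the same size that is $\gamma$-shattered by $\mathcal H$. This family therefore has VC dimension at most $v$, and by symmetry so does $\{M_h\}$.

The pattern of $h$ is determined by $P_h\cup M_h$. The Sauer–Shelah lemma gives $2^k\le(ek/v)^{2v}$, which forces $k<10v$.

By Theorem 2, for each $w^\star\in\mathcal H$ some $q$ with $|\mathrm{supp}\,q|\le10\,n_{v_{\mathcal H}}(\varepsilon)$ satisfies (1). The right side of (1) is at most $\tau(A)+\varepsilon$. Letting $L_D(w^\star)$ approach its infimum proves the upper bound.

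**Lower Bound.** Suppose $\mathcal H$ $\varepsilon$-shatters $x_1,\dots,x_{2n}$ with levels $r$. Note that $\varepsilon\le1/2$. For every $a\in\mathbb R^{2n}$, the hypothesis that realizes the sign pattern of $a$ has
$$\sum_ia_i(h(x_i)-r_i)\ge\varepsilon\|a\|_1.$$
By the separation theorem, the convex hull of the shattering hypotheses, restricted to these points, contains the cube $r+[-\varepsilon,\varepsilon]^{2n}$. Since $\mathcal H$ is convex, it realizes every vector in this cube.

Let $D$ consist of the examples $(x_i,r_i+\varepsilon)$. Its optimal loss is $0$. Fix $\kappa>0$, and let $A(q)$ be any $h\in\mathcal H$ with
$$h(x_i)=r_i-\varepsilon+\min\{2\varepsilon,\ q_i/\kappa\}\quad\text{for all }i.$$
Equivalently, $A(q)$ minimizes $L_q(h)+\frac\kappa2\sum_i(h(x_i)-r_i+\varepsilon)^2$. This rule is weight-continuous. It has positive loss only on examples with $q_i<2\varepsilon\kappa\le\kappa$, so $\tau(A)\le2n\kappa$.

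If $|\mathrm{supp}\,q|\le n$, then at least half of the examples have weight $0$ and loss $2\varepsilon$. Hence $L_D(A(q))\ge\varepsilon$, and $\mathtt R_{\mathcal H}(n)\ge\varepsilon-2n\kappa$. Let $\kappa\to0$.

**The Three Cases.** Case 1 and the positivity in Case 2 follow from the lower bound. In Case 2 the budget $n_{v_{\mathcal H}}(\varepsilon)$ is finite for every $\varepsilon$, so the rate tends to $0$.

If $\mathrm{fat}_\gamma(\mathcal H)=\Theta(\gamma^{-p})$, then
$$n_{v_{\mathcal H}}(\varepsilon)=O\Big(J+\varepsilon^{-p}\sum_jR_j^{-p}\Big)=O(\varepsilon^{-p}).$$
If $\mathrm{fat}_\gamma(\mathcal H)=\Theta(\log^p(1/\gamma))$, then $n_{v_{\mathcal H}}(\varepsilon)\le250\,v_{\mathcal H}(c\varepsilon^2)=O(\log^p(1/\varepsilon))$. Both match the lower bound up to a constant factor in $n$, which gives the stated rates.

In Case 3, $n_{v_{\mathcal H}}(\varepsilon)\le250\,d$ for every $\varepsilon$, so $\mathtt R_{\mathcal H}(n)=0$ for $n\ge2500\,d$. ∎

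## References

- N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 1997.
- N. Alon, S. Hanneke, S. Moran and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.
- Z. Borsos, M. Mutný and A. Krause. Coresets via bilevel optimization for continual learning and streaming. *NeurIPS*, 2020.
- J. Bourgain, J. Lindenstrauss and V. Milman. Approximation of zonoids by zonotopes. *Acta Mathematica*, 1989.
- A. Chernikov. Proper sample compression schemes for VC classes. arXiv:2611.40502, 2026.
- R. Colomboni, E. Esposito and A. Paudice. An improved uniform convergence bound with fat-shattering dimension. arXiv:2307.06644, 2023.
- S. Hanneke, S. Moran, A. Shlimovich and A. Yehudayoff. Data selection for ERMs. *COLT*, 2025. arXiv:2504.14572.
- A. M. Inane, M. Haghifam, G. K. Dziugaite and I. Mitliagkas. Towards faithful data selection: statistical limits and scalable algorithms. arXiv:2610.30442, 2026.
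- S. Ivanov. On Helly's theorem in geodesic spaces. arXiv:1401.6654, 2014.
- E. Lindenstrauss and B. Weiss. Mean topological dimension. *Israel Journal of Mathematics*, 2000.
- N. Linial and M. Saks. Low diameter graph decompositions. *Combinatorica*, 1993.
- Z. Liu and H. Wang. Weighted data selection: sharp upper-half and five-dimensional laws. arXiv:2610.00101, 2026.
- G. L. Miller, R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.
- M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Annals of Mathematics*, 2006.
- G. Zhang. Exact risk ratios for weighted data selection in linear regression. arXiv:2608.28007, 2026.
- G. Zhang, Z. Yang and X. Wang. An agnostic sample compression scheme for squared loss of near-linear size in the fat-shattering dimension. arXiv:2609.29696, 2026.
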